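\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\sH}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\gNN}{\gamma_{\mathrm{NN}}}
\newcommand{\gRF}{\gamma_{\mathrm{RF}}}
\newcommand{\gNTK}{\gamma_{\mathrm{NTK}}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}

\title{How Fully Trained Networks Memorize Spurious Features:\\
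A Parisi Formula for the Feature Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that overfits can memorize the parts of a training sample that carry no information on its label. For random features (RF) and the neural tangent kernel (NTK), this effect is governed by the \emph{feature alignment} of Bombari and Mondelli, whose theory requires a fixed feature map. We determine the feature alignment of a network that learns its features. We consider two-layer networks with any non-affine Lipschitz activation. Both layers are trained to near-optimality under a norm penalty (weight decay, for ReLU) on $N$ Gaussian samples in dimension $d$, with $d\ll N\ll d^2$. We prove that, when the core feature of a training sample is replaced by a fresh one, the network still outputs a deterministic fraction $\gNN>0$ of the label noise that it fitted on that sample. This happens although its predictions on test data are asymptotically exact. The constant $\gNN$ is given by the Parisi order parameter of a spherical spin glass built from the activation, and it is explicit for ReLU. It satisfies $\gNTK<\gNN<\gRF$ for every activation and every relative size of the spurious feature.
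\end{abstract}

\section{Introduction}

Trained networks often respond to irrelevant portions of their training samples, such as the background of an image \cite{yang}, and this can expose the training set \cite{leino}. Bombari and Mondelli \cite{BM} gave a quantitative theory of the phenomenon. They split a sample $z=[x,y]$ into a core feature $x$, on which the label depends, and an independent spurious feature $y$. They then query the model at a point $z^s$ that retains only the spurious feature of a training sample. For regression on a fixed feature map, the influence of the sample at $z^s$ equals its influence at $z$ times a factor called the \emph{feature alignment}. They show that this factor concentrates on a positive constant for RF and NTK models, and they compute it for the NTK.

Their experiments show memorization also in networks that learn features, where the theory does not apply. It is not clear what to expect there. A lazy model cannot discard the spurious coordinates, whereas a trained first layer can, and weight decay rewards it for doing so. Moreover, the known formula for the alignment is an identity between linear projectors, and it has no counterpart once the features depend on the data.

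This paper settles the question for two-layer networks at the optimum of the regularized risk, in the range $d\ll N\ll d^2$. Our contributions are the following.
\begin{itemize}
\item We prove an exact memorization law, see Theorem \ref{thm:main}. If the labels are $f^*(x_i)+\tau\eps_i$, then every near-minimizer $\hat f$ satisfies, for most $i$,
\[
\hat f([x_i,y_i])\approx f^*(x_i)+\vartheta\,\eps_i,\qquad
\hat f([x,y_i])\approx f^*(x)+\gNN\,\vartheta\,\eps_i .
\]
Here $x$ is a fresh core feature and $\vartheta$ is the fitted noise level. The alignment $\gNN>0$ is given by a Parisi formula. It does not depend on the target, the width or the strength of the penalty.
\item We prove that $\gNTK<\gNN<\gRF$ for every activation, see Theorem \ref{thm:order}. One formula covers the three models, and the lazy ones correspond to the two extreme shapes of the Parisi order parameter.
\end{itemize}

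The reason is that the neurons that fit the noise are near-ground states of a spin glass defined by the training set. Their energy splits among the Hermite degrees in fixed proportions. Keeping a fraction $\alpha$ of the coordinates multiplies the share of degree $l$ by $\alpha^l$.

\section{Related work}

\paragraph{Spurious features and memorization.} The closest work is \cite{BM}, from which we take the data model, the spurious query and the link between stability and alignment. Spurious features that are correlated with the label are studied in \cite{BM2} for linear and RF regression, and in \cite{labonte} for SGD on an XOR model. Leave-one-out influence is a classical measure of stability \cite{bousquet} and of memorization \cite{feldman}. A solvable model of simultaneous generalization and memorization appears in \cite{farne}. We know of no earlier computation of the feature alignment for a network whose first layer is trained beyond the lazy regime.

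\paragraph{Two-layer networks beyond the kernel regime.} Weight decay in ReLU networks is equivalent to an $\ell_1$ penalty on normalized neurons \cite{neyshabur,bach}. Sharp asymptotics for the training and test errors are known for quadratic activations \cite{erba}. Montanari and Urbani \cite{MU} study gradient flow through a Gaussian surrogate and dynamical mean field theory, and find that noise is fitted once the $\ell_1$ norm is of order $\sqrt{N/d}$. The relation between Rademacher complexities and ground state energies is discussed in \cite{abbara}. These works do not describe the network at points that overlap partially with a training sample.

\paragraph{Spherical spin glasses.} Our only input from spin glass theory is the zero-temperature Parisi formula of Chen and Sen \cite{CS} and of Jagannath and Tobasco \cite{JT}. For the Gaussian model, the splitting of the ground state energy by degree is in \cite[Remark 2]{CS}, and Huang and Sellke \cite{HS} construct exponentially many nearly orthogonal near-ground states. Our energy is not a Gaussian field, so we prove the version of the latter fact that we need. Twice we use the idea of Subag \cite{subag} that an average over orthogonal replicas concentrates uniformly in the base point. Ramsey's theorem is combined with estimates of this kind also in \cite{pei}.

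\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, and $\B$ and $\Sp$ for the unit ball and sphere of $\R^d$. The projector on a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. For $u,v\in\R^N$, let $\ip uv=u^\top v/N$ and $\|u\|_N^2=\ip uu$. Limits are taken as $d\to\infty$. For random quantities, $o(1)$ and $\mathcal O(1)$ are meant in probability, and ``w.h.p.''\ means with probability tending to one. The constants $C,c>0$ depend only on the activation.

\paragraph{Setting.} The training set consists of inputs $z_i=[x_i,y_i]\in\R^{d_x+d_y}=\R^d$ and labels $g_i$, for $i\le N$. A network of width $k$ is a function
\begin{equation}\label{eq:net}
f(z)=\sum_{j=1}^k a_j\,\sigma(w_j^\top z),\qquad a_j\in\R,\quad w_j\in\Sp .
\end{equation}
Both layers are trained, with the objective
\begin{equation}\label{eq:obj}
\mathcal L(f)=\frac1{2N}\sum_{i=1}^N\big(f(z_i)-g_i\big)^2+\kappa\sqrt{\frac dN}\,\|a\|_1 .
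\end{equation}
Here $\kappa>0$ is fixed, and $\sqrt{d/N}$ is the order of the Rademacher complexity of one neuron. For ReLU, homogeneity makes \eqref{eq:obj} equivalent to unconstrained training with the weight decay $\frac\kappa2\sqrt{d/N}\sum_j(a_j^2+\|w_j\|^2)$.

\paragraph{Stability and memorization.} The spurious samples are $z_i^s=[x_i',y_i]$, where the $x_i'$ are fresh independent copies of the core feature. We collect the $z_i$ and the $z_i^s$ in the rows of $Z$ and $Z^s$, and write $f(Z)=(f(z_i))_{i\le N}$. Let $\hat f$ and $\hat f_{-1}$ be the models trained with and without the first sample. The \emph{stability} is $\mathcal S_{z_1}=\hat f-\hat f_{-1}$. For a fixed feature map, the feature alignment equals
\begin{equation}\label{eq:ratio}
\mathcal S_{z_1}(z_1^s)\,/\,\mathcal S_{z_1}(z_1),
\end{equation}
see \cite[Lemma 4.1]{BM}. This ratio makes sense for any training rule, and we take it as the definition.

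\section{Feature alignment and the Parisi formula}\label{sec:parisi}

Let $\mu_l$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and set
\[
\xi(q)=\sum_{l\ge2}\mu_l^2q^l .
\]
Let $\mathcal C$ be the set of continuous, concave and non-increasing functions $\chi:[0,1]\to[0,\infty)$. The ground state energy of the spherical spin glass with covariance $\xi$ is \cite{CS,JT}
\begin{equation}\label{eq:parisi}
\cE=\min_{\chi\in\mathcal C}\ \frac12\int_0^1\Big(\xi''(q)\chi(q)+\frac1{\chi(q)}\Big)dq .
\end{equation}
The minimizer $\chi_*$ is the \emph{order parameter}. It is unique, and $\cE=\int_0^1\xi''\chi_*$ (Lemma \ref{lem:parisi}).

\begin{definition}\label{def:gamma}
For $\alpha\in[0,1]$, we set
\begin{equation}\label{eq:gamma}
\gNN=\frac{\alpha^2\int_0^1\xi''(\alpha q)\,\chi_*(q)\,dq}{\int_0^1\xi''(q)\,\chi_*(q)\,dq}
=\frac{\sum_{l\ge2}c_l\,\mu_l^2\,\alpha^l}{\sum_{l\ge2}c_l\,\mu_l^2},
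\qquad c_l=l(l-1)\int_0^1q^{l-2}\chi_*(q)\,dq .
\end{equation}
\end{definition}

For ReLU, $\xi''(q)=1/(2\pi\sqrt{1-q^2})$. The integrand in \eqref{eq:parisi} is minimized pointwise by $\sqrt{2\pi}\,(1-q^2)^{1/4}$. This function belongs to $\mathcal C$, so it equals $\chi_*$, and
\begin{equation}\label{eq:relu}
\cE=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)},\qquad
\gNN=\frac{\Gamma(1/4)^2}{12\,\Gamma(3/4)^2}\;\alpha^2\;{}_2F_1\Big(\frac12,\frac12;\frac74;\alpha^2\Big).
\end{equation}

\section{Main result for fully trained networks}\label{sec:main}

\begin{assumption}[Data distribution]\label{ass:data}
The inputs are i.i.d.\ $\mathcal N(0,I_d)$, and $d_y/d\to\alpha\in(0,1)$. The labels are $g_i=f^*(x_i)+\tau\eps_i$, with $\tau\ge0$ fixed. Moreover:
\begin{enumerate}
\item The $\eps_i$ are i.i.d.\ and independent of the inputs. Their law is fixed, with mean $0$, variance $1$ and support $\R$.
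\item $\E f^*(x)^4=\mathcal O(1)$, and there are networks $f_0$ with $\|a\|_1=o(\sqrt{N/d})$ and $\E(f^*(x)-f_0(z))^2\to0$.
\end{enumerate}
\end{assumption}

For example, the noise may be Gaussian, and $f^*$ may be any teacher network on $x$ with bounded $\|a\|_1$.

\begin{assumption}[Over-parameterization and high-dimensional data]\label{ass:scal}
\[
d=o(N),\qquad N=o(d^2),\qquad N=o(kd).
\]
\end{assumption}

This is the range of the NTK result of \cite{BM}, except that we require $N/d\to\infty$. We need no logarithmic factors and no upper bound on the width.

\begin{assumption}[Activation function]\label{ass:act}
The function $\sigma$ is $L$-Lipschitz and not affine.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data}--\ref{ass:act} hold, and put $\vartheta=(\tau-\kappa/\cE)_+$. Let $\hat f$ be any network of width $k$ whose objective \eqref{eq:obj} is within $o(1)$ of the minimum over networks of width $k$. Then
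\begin{equation}\label{eq:main}
\frac1N\sum_{i=1}^N\Big|\hat f(z_i^s)-f^*(x_i')-\gNN\,\vartheta\,\eps_i\Big|=o(1).
\end{equation}
On the training set and on a test sample $z=[x,y]$, we have
\begin{equation}\label{eq:aux}
\frac1N\sum_{i=1}^N\big(\hat f(z_i)-f^*(x_i)-\vartheta\eps_i\big)^2=o(1),
\qquad \E_z\big|\hat f(z)-f^*(x)\big|=o(1).
\end{equation}
\end{theorem}

The main statement is \eqref{eq:main}. The role of \eqref{eq:aux} is to identify $\gNN$ with the ratio \eqref{eq:ratio}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main},
\begin{equation}\label{eq:cov}
\frac1N\sum_{i=1}^N(g_i-\E g_i)\,\hat f(z_i^s)=\gNN\,\vartheta\,\tau+o(1).
\end{equation}
If $\hat f$ and $\hat f_{-1}$ are near-minimizers returned by a rule that ignores the order of the samples, then
\begin{equation}\label{eq:stab}
\mathcal S_{z_1}(z_1)=\vartheta\eps_1+o(1),\qquad
\mathcal S_{z_1}(z_1^s)=\gNN\,\mathcal S_{z_1}(z_1)+o(1).
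\end{equation}
\end{corollary}

The left side of \eqref{eq:cov} is the empirical version of the covariance by which \cite{BM} measures memorization. There it is bounded from above, and here its limit is identified.

\paragraph{Proof sketch.} Put $A=\sqrt{N/d}$. Fitting the target costs a norm $o(A)$ and fitting the noise costs a norm of order $A$, so we may take $f^*=0$. The affine part of $\sigma$ also turns out to be negligible. With $\tilde\sigma$ the remaining part, the \emph{energy} of a neuron is
\[
H(w)=\frac1{\sqrt{Nd}}\sum_{i}\eps_i\,\tilde\sigma(w^\top z_i).
\]
Its maximum tends to $\cE$. Hence a network whose correlation with the noise is $\vartheta$ has $\|a\|_1\ge(\vartheta/\cE-o(1))A$. Equality requires its neurons to be near-ground states of $\pm H$.

\emph{\underline{Step 1: Response of a ground state.}} Near-ground states form a set of small entropy. On this set, replacing each $z_i$ by $z_i^s$ has the same effect as replacing $w$ by $\alpha w$. Differentiating \eqref{eq:parisi} then gives the factor $\gNN$ (Lemma \ref{lem:response}). This determines $\ip\lambda{f(Z^s)}$ for each \emph{fixed} vector $\lambda$.

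\emph{\underline{Step 2: Flat networks.}} To get \eqref{eq:main}, we need all $\lambda$ at once. Call a network flat if its neurons are spread over many more than $A^2$ directions. Such a network has a small Lipschitz constant, which allows a union bound over $e^{\mathcal O(N)}$ vectors. As a result, a flat network of near-ground states outputs a multiple of $\eps$ on $Z$, and $\gNN$ times that multiple on $Z^s$ (Lemma \ref{lem:flat}).

\emph{\underline{Step 3: Flat networks exist.}} We construct $M$ orthonormal near-ground states for any $M=o(d)$ (Lemma \ref{lem:orth}). So the lower bound on $\|a\|_1$ is attained, and every near-minimizer must attain it.

\emph{\underline{Step 4: Every near-minimizer is close to flat.}} A leave-one-out comparison shows that near-minimizers vanish on test data (Lemma \ref{lem:loo}). Their conditional mean given $\mathcal O(A^2)$ directions therefore cannot help to fit the noise. Once this mean is subtracted, a neuron with a sizeable component in those directions has energy strictly below $\cE$ (Lemma \ref{lem:band}). Thus such neurons carry little weight (Lemma \ref{lem:isflat}).

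\section{Comparison with random and NTK features}\label{sec:compare}

Define
\[
\gRF=\frac{\xi(\alpha)}{\xi(1)},\qquad \gNTK=\frac{\alpha\,\xi'(\alpha)}{\xi'(1)}.
\]
The second constant is that of \cite[Theorem 2]{BM}, rewritten using that the $l$-th Hermite coefficient of $\sigma'$ is $\sqrt{l+1}\,\mu_{l+1}$. The first is the RF alignment when $N\gg d$, see Appendix \ref{app:rf}. Both have the form \eqref{eq:gamma}. The profile $\chi(q)=1-q$ gives $c_l=1$, which is RF. The profile $\chi(q)=1$ gives $c_l=l$, which is NTK.

\begin{theorem}\label{thm:order}
Under Assumption \ref{ass:act}, for every $\alpha\in(0,1)$,
\[
0<\gNTK<\gNN<\gRF .
\]
\end{theorem}

\begin{proof}
A non-affine Lipschitz function is not a polynomial, so infinitely many $\mu_l$ are non-zero. By concavity and monotonicity, there is a finite measure $\pi$ on $[0,1]$ with
\[
\chi_*(q)=\int\min\Big\{1,\frac{1-q}{1-s}\Big\}\,\pi(ds),
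\]
where the integrand is $1$ for $s=1$. Integrating in $q$ gives
\[
c_l=\int(1+s+\dots+s^{l-1})\,\pi(ds).
\]
The measure $\pi$ is not concentrated at $0$, because $\int1/\chi_*<\infty$. It is not concentrated at $1$ either. Indeed, the best constant in \eqref{eq:parisi} is $\xi'(1)^{-1/2}$, and at this constant the derivative of the functional in the direction $1-q$ is $\xi(1)/2-\xi'(1)/4<0$.

It follows that $c_l$ and $l/c_l$ are both strictly increasing in $l$. The three alignments are averages of the strictly decreasing sequence $\alpha^l$, with weights $\mu_l^2$, $c_l\mu_l^2$ and $l\mu_l^2$. Multiplying the weights by a strictly increasing sequence strictly lowers such an average.
\end{proof}

For ReLU, the three formulas give the following values.
\begin{center}
\begin{tabular}{cccc}
\toprule
$\alpha$ & $\gNTK$ & $\gNN$ & $\gRF$\\
\midrule
$1/4$ & $0.040$ & $0.046$ & $0.055$\\
$1/2$ & $0.167$ & $0.190$ & $0.224$\\
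$3/4$ & $0.405$ & $0.455$ & $0.521$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Discussion.} Feature learning acts differently on the two factors of memorization. It improves the stability. For $d\ll N\ll d^2$, lazy models learn only the affine part of the target \cite{ghorbani,MZ} and must overfit the rest, while the trained network overfits only the label noise. It does not remove the alignment, which is in fact larger than for the NTK.

Accurate predictions therefore do not prevent leakage. For $\kappa<\tau\cE$, the network is consistent, and yet $\hat f([x,y_i])-\hat f([x,y])\approx\gNN\vartheta\eps_i$ for fresh $x$ and $y$. Someone who knows only the background $y_i$ recovers $\eps_i$ from two queries. As $\kappa\downarrow0$, the limit in \eqref{eq:cov} tends to $\gNN\tau^2$, the alignment times the Bayes risk. For $\kappa\ge\tau\cE$, it is zero.

\section{Conclusions}

The decomposition of memorization into stability and alignment remains valid when the features are learned, and the alignment is then determined by the order parameter of a spin glass. Our result concerns all near-minimizers of \eqref{eq:obj}, and does not assert that gradient descent finds one. It keeps $\kappa>0$ fixed, so interpolation is reached only by letting $\kappa\downarrow0$ after $d\to\infty$. Non-Gaussian inputs, deeper networks and sample sizes $N\gtrsim d^2$ are not covered. The last case needs a different notion of flatness, since $\R^d$ then has too few directions.

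\appendix

\section{Additional notations and remarks}\label{app:not}

We use Gaussian concentration, the Gaussian Poincar\'e inequality, the Sudakov and Sudakov--Fernique inequalities, concentration on the orthogonal group and volumetric bounds on nets \cite{BLM,LT,vershynin}. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a class $\mathcal F$, let $\Rad(\mathcal F)=\E\sup_{F\in\mathcal F}|\ip r{F(Z)}|$, where $r$ has independent random signs. If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, symmetrization and contraction give
\begin{equation}\label{eq:ulln}
\E\sup_{F\in\mathcal F}\Big|\frac1N\sum_i\psi(F(z_i))-\E\psi(F(z))\Big|\le4\Rad(\mathcal F).
\end{equation}
The same holds with $z_i^s$ in place of $z_i$. Throughout, $A=\sqrt{N/d}$, so that $A\to\infty$ and $A^2=o(d)$.

\paragraph{Neurons in the ball.} Let $\tilde\sigma(t)=\sigma(t)-\mu_0-\mu_1t$. This function is Lipschitz, so $\xi'(1)<\infty$. For $\|w\|\le1$, in any dimension, put
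\[
\varphi_w(z)=\E_G\,\tilde\sigma\big(w^\top z+\sqrt{1-\|w\|^2}\,G\big),\qquad G\sim\mathcal N(0,1).
\]
Then $\varphi_0=0$, and for standard Gaussian $z$,
\begin{gather}
\E\varphi_w=0,\qquad \E\varphi_w\varphi_{w'}=\xi(w^\top w'),\qquad \E[\varphi_w(z)\mid P_Vz]=\varphi_{P_Vw}(z),\label{eq:phi1}\\
|\varphi_w(z)-\varphi_w(z')|\le C|w^\top(z-z')|,\qquad \|\varphi_w-\varphi_{w'}\|_{\psi_2}\le C\|w-w'\|^{1/2}.\label{eq:phi2}
\end{gather}
The last bound holds because $w\mapsto(w,\sqrt{1-\|w\|^2})$ is $\frac12$-H\"older.

\paragraph{Families.} A \emph{family} $\nu$ is a finite list of pairs $(b_j,w_j)\in\R\times\B$. Repeated points are not merged. We write
\[
\int F\,d\nu=\sum_jb_jF(w_j),\quad \int F\,d|\nu|=\sum_j|b_j|F(w_j),\quad \|\nu\|=\sum_j|b_j|,\quad \Sigma_\nu=\int ww^\top d|\nu|,
\]
and $h_\nu=A\int\varphi_w\,d\nu$. The family is \emph{spherical} if all $w_j\in\Sp$. In that case, with $\bar z=(1,z)$, we set
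\[
f_\nu(z)=A\int\sigma(w^\top z)\,d\nu=h_\nu(z)+\beta_\nu^\top\bar z,\qquad \beta_\nu=A\int(\mu_0,\mu_1w)\,d\nu .
\]
The network \eqref{eq:net} is $f_\nu$ with $b_j=a_j/A$, and its penalty in \eqref{eq:obj} is $\kappa\|\nu\|$. If $\|\nu\|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:lip}
|h_\nu(z+v)-h_\nu(z)|\le CA\,(v^\top\Sigma_\nu v)^{1/2},
\end{equation}
and the same holds for $f_\nu$.

\paragraph{Energies.} For $\lambda\in\R^N$ and $w\in\B$, define
\[
H_\lambda(w)=\frac1{\sqrt{Nd}}\sum_i\lambda_i\varphi_w(z_i),\qquad
H^s_\lambda(w)=\frac1{\sqrt{Nd}}\sum_i\lambda_i\varphi_w(z^s_i),\qquad H=H_\eps .
\]
Thus $\ip\lambda{h_\nu(Z)}=\int H_\lambda\,d\nu$, and similarly for $Z^s$. By \eqref{eq:phi2}, $H_\lambda(w)$ is $C\|\lambda\|_N/\sqrt d$-Lipschitz in $Z$. Maxima of energies therefore concentrate around their means.

A \emph{mixture} is a power series $\zeta$ with non-negative coefficients, $\zeta(0)=\zeta'(0)=0$ and $\zeta'(1)<\infty$. We denote by $\sH_\zeta$ the centered Gaussian field on the unit ball with covariance $\zeta(w^\top w')/d$, and we put $\sH=\sH_\xi$.

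\paragraph{Conditioning on the noise.} By the strong law of large numbers, almost surely,
\begin{equation}\label{eq:ui}
\|\eps\|_N\to1,\qquad \max_{|I|\le\delta_NN}\|\eps\mathbf 1_I\|_N\to0\quad\text{for every sequence }\delta_N\to0 .
\end{equation}
In Appendix \ref{app:energy}, $\eps$ is any deterministic sequence satisfying \eqref{eq:ui}. The high-probability statements proved there then also hold for random $\eps$.

\section{Useful lemmas}

A continuous process $Y$ on a unit ball is \emph{$b$-regular} if $Y(0)=0$ and $\|Y(w)-Y(w')\|_{\psi_2}\le b\|w-w'\|^{1/2}/\sqrt d$. We put
\[
[Y]=\sup_{w\ne w'}\frac{|Y(w)-Y(w')|}{\|w-w'\|^{1/4}}\ \ge\ \max|Y| .
\]

\begin{lemma}\label{lem:chain}
If $Y$ is $b$-regular in dimension $n$, then $\PP([Y]>Cbt\sqrt{n/d})\le e^{-nt^2}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Take $2^{-j}$-nets for $j\ge0$. Among the points of levels $j$ and $j+1$, there are at most $e^{Cn(j+1)}$ pairs at distance at most $4\cdot2^{-j}$. Outside an event of probability $e^{-2(j+1)nt^2}$, all their increments are at most $Cbt\,2^{-j/2}\sqrt{(j+1)n/d}$. Join $w$ to $w'$ through the levels $j\ge j_0$, where $2^{-j_0}$ is comparable to $\|w-w'\|$. The claim follows from $\sum_{j\ge j_0}2^{-j/2}\sqrt{j+1}\le C2^{-j_0/4}$.
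\end{proof}

By \eqref{eq:phi2}, $H_\lambda$ and $H_\lambda^s$ are $C\|\lambda\|_N$-regular, and $\sH_\zeta$ is $C\sqrt{\zeta'(1)}$-regular. Since also $\|\beta_\nu\|\le CA\|\nu\|$, we obtain
\begin{equation}\label{eq:rad}
\Rad\{f_\nu:\|\nu\|\le b\}\le Cb .
\end{equation}

The next lemma is Lindeberg's method applied to a soft maximum, as in \cite{chatterjee}.

\begin{lemma}\label{lem:univ}
Let $\Theta$ be a set with $\log|\Theta|=\mathcal O(d)$. Let $X_1,\dots,X_N$ be independent centered processes on $\Theta$ with $\|X_i(u)\|_{\psi_2}=\mathcal O(A^{1/6}/\sqrt{Nd})$, uniformly in $i$ and $u$. Let $\mathsf X$ be centered Gaussian with the covariance of $\sum_iX_i$. Then, uniformly over $b:\Theta\to\R$,
\[
\E\max_\Theta\Big(b+\sum_iX_i\Big)=\E\max_\Theta(b+\mathsf X)+o(1).
\]
\end{lemma}
\begin{proof}
Put $T=A^{1/6}$. The function $F(x)=(Td)^{-1}\log\sum_ue^{Td(b(u)+x(u))}$ is within $\mathcal O(1/T)$ of $\max(b+x)$. Replace the $X_i$ one at a time by independent Gaussian processes with the same covariances. In the Taylor expansion around the sum of the other terms, the expectations agree up to second order.

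Let $Y$ be $Td$ times the term being exchanged, so that $\|Y(u)\|_{\psi_2}=\mathcal O(T^2/A)=o(1)$. Let $\langle\cdot\rangle$ be the Gibbs average defined by the other terms, which is independent of $Y$. The third derivative is $(Td)^{-1}$ times a third cumulant of $Y$ under a tilt of $\langle\cdot\rangle$. By Jensen's inequality, it is at most $8(Td)^{-1}\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle$ in absolute value. By Cauchy--Schwarz, this has mean $\mathcal O((Td)^{-1}(T^2/A)^3)$. The sum over the $N=A^2d$ steps is $\mathcal O(T^5/A)=o(1)$.
\end{proof}

We apply Lemma \ref{lem:univ} to maxima over a fixed number of points of a ball and over signs. By Lemma \ref{lem:chain}, these can be restricted to a net of fixed mesh, at a cost that vanishes with the mesh. By \eqref{eq:ui} and Lemma \ref{lem:chain}, setting $o(N)$ entries of $\eps$ to zero and renormalizing changes $H$ uniformly by $o(1)$ in mean. We always do this to the entries larger than $A^{1/6}$. In all such maxima, $H$ can thus be replaced by $\sH$.

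\begin{lemma}\label{lem:rep}
Let $\Phi(u)$ be indexed by a subset of $\B$, and let $m\ge1$. Suppose that $\|\Phi(u)-\E\Phi(u)\|_{\psi_2}\le C/\sqrt{md}$, and that $|\Phi(u)-\Phi(u')|\le\Lambda\|u-u'\|^{1/8}$ with $\E\Lambda\le C$. Then $\E\sup_u\Phi(u)\le\sup_u\E\Phi(u)+C'm^{-1/8}$.
\end{lemma}
\begin{proof}
Restricting to a $1/m$-net costs $Cm^{-1/8}$. The net has at most $(3m)^d$ points, so the largest fluctuation on it has mean at most $C\sqrt{\log(3m)/m}$.
\end{proof}

\begin{lemma}\label{lem:net}
For each integer $M\le d$, there is a set of at most $e^{CMd}$ subspaces of $\R^d$, of dimension at most $M$, with the following property. For every $\Sigma\succeq0$ with trace at most $1$, one of them satisfies $P_V^\perp\Sigma P_V^\perp\preceq(4/M)I$.
\end{lemma}
\begin{proof}
The dual Sudakov inequality \cite[Section 3.3]{LT} states that the Euclidean unit ball is covered by $\exp(C(\E\|G\|_*/t)^2)$ balls of radius $t$ for a norm $\|\cdot\|_*$, where $G$ is standard Gaussian. The centers may be taken in the Euclidean ball. Apply this to $d\times d$ matrices, with the operator norm and $t=M^{-1/2}$. This gives $e^{CMd}$ centers. To each center $Q$, associate the span $V$ of its top $M$ left singular vectors. Then $\|P_V^\perp Q\|_{\rm op}\le M^{-1/2}$. For a center close to $\Sigma^{1/2}$, we get $\|P_V^\perp\Sigma^{1/2}\|_{\rm op}\le2M^{-1/2}$.
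\end{proof}

\section{Proofs for the Parisi functional}

For a mixture $\zeta$ and $s\ge0$, let
\begin{equation}\label{eq:parisis}
\cE(\zeta,s)=\inf_{\chi\in\mathcal C}\ \frac12\Big[s^2\chi(0)+\int_0^1\Big(\zeta''\chi+\frac1\chi\Big)\Big].
\end{equation}
This is non-decreasing in $s$ and in the coefficients of $\zeta$. Testing with $\chi_*$ gives
\begin{equation}\label{eq:field}
\cE\le\cE(\xi,s)\le\cE+Cs^2 .
\end{equation}
We use the following result, see \cite[Theorem 1]{CS} and \cite[Theorem 1.3 and (1.2.3)]{JT}. \emph{If the mixture $\zeta$ is a polynomial and $e\in\Sp$, then $\E\max_{w\in\Sp}(\sH_\zeta(w)+s\,e^\top w)\to\cE(\zeta,s)$.}

\begin{lemma}\label{lem:parisi}
Let $\zeta$ be a mixture.
\begin{enumerate}
\item If $\zeta\ne0$, then \eqref{eq:parisis} has a unique minimizer $\chi$. For $s=0$, it satisfies $\cE(\zeta,0)=\int\zeta''\chi$.
\item In dimension $d+\mathcal O(1)$, both $\max_\Sp(\sH_\zeta(w)+s\,e^\top w)$ and $\max_\B(|\sH_\zeta(w)|+s\,e^\top w)$ converge in $L^1$ to $\cE(\zeta,s)$. The vector $e$ may be replaced by an independent $\omega\sim\mathcal N(0,I/d)$.
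\end{enumerate}
\end{lemma}
\begin{proof}
Since $\chi(q)\ge(1-q)\chi(0)$, the functional is at least $\chi(0)\zeta(1)/2$. Minimizing sequences are therefore bounded. Helly's theorem, dominated convergence and Fatou's lemma give a minimizer. It is unique by strict convexity. For $s=0$, optimality under scaling gives $\int\zeta''\chi=\int1/\chi$.

For the second part, the case $\zeta=0$ is immediate. Otherwise, let $\zeta_K$ be the truncation at degree $K$, and let $\delta_K=(\zeta-\zeta_K)'(1)\to0$. By Sudakov--Fernique, the expected maximum of $\sH_{\zeta-\zeta_K}$ on $\Sp$ is at most $\sqrt{\delta_K}+o(1)$. Testing with the minimizer for $\zeta_K$, which is bounded uniformly for large $K$, gives $0\le\cE(\zeta,s)-\cE(\zeta_K,s)=\mathcal O(\delta_K)$. This proves the convergence of the mean on $\Sp$, and concentration gives convergence in $L^1$.

The absolute value is handled by symmetry and concentration. On the sphere of radius $r\le1$, the limit is $\cE(\zeta(r^2\cdot),sr)\le\cE(\zeta,s)$, and Lemma \ref{lem:chain} reduces the ball to finitely many radii. The last claim follows from rotation invariance and $\|\omega\|\to1$.
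\end{proof}

\begin{lemma}\label{lem:gap}
Let $s>0$, and set $\xi_q(t)=\xi(q+(1-q)t)-\xi(q)-(1-q)\xi'(q)t$. There is a continuous function $D_s>0$ on $(0,1]$ such that
\[
\cE\big(\xi(q\,\cdot),0\big)+\cE\big(\xi_q,s\sqrt{1-q}\big)\le\cE(\xi,s)-D_s(q).
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the minimizer for $(\xi,s)$, and put $a=\int_0^q\xi''\chi$ and $b=\int_0^q1/\chi$. Testing with the best multiple of $t\mapsto\chi(qt)$ bounds the first term by $\sqrt{ab}$. Testing with $t\mapsto\chi(q+(1-q)t)/(1-q)$ bounds the second by $\frac12[s^2\chi(q)+\int_q^1(\xi''\chi+1/\chi)]$. This bound is trivial when $q=1$. The inequality thus holds with
\[
D_s(q)=\tfrac12s^2\big(\chi(0)-\chi(q)\big)+\tfrac12\big(\sqrt a-\sqrt b\big)^2 .
\]
Suppose that $D_s(q)=0$. Then $\chi$ is constant on $[0,q]$, and $\xi'(q)/q=\chi(0)^{-2}$. Let $q_0\ge q$ be the largest point with $\chi(q_0)=\chi(0)$. For $0<y<\chi(0)$, we have $\min(\chi,y)\in\mathcal C$, so optimality gives
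\[
s^2(\chi(0)-y)+\int_0^1\Big(\xi''-\frac1{y\chi}\Big)(\chi-y)_+\le0 .
\]
Divide by $\chi(0)-y$ and let $y\uparrow\chi(0)$. We get $s^2+\xi'(q_0)\le q_0\chi(0)^{-2}$. Since $\xi'(t)/t$ is non-decreasing, this yields $\xi'(q)/q<\chi(0)^{-2}$, a contradiction.
\end{proof}

\section{Proofs for the near-ground states}\label{app:energy}

Lemmas \ref{lem:univ} and \ref{lem:parisi}, together with concentration, give
\begin{equation}\label{eq:gs}
\max_\B|H|=\cE+o(1).
\end{equation}
This section describes the points that nearly attain the maximum.
\begin{itemize}
\item Lemma \ref{lem:response} computes their response to the spurious samples, and Lemma \ref{lem:flat} deduces the outputs of flat families.
\item Lemma \ref{lem:orth} shows that many of these points are orthogonal.
\item Lemma \ref{lem:band} bounds the energy that remains after conditioning on a subspace.
\end{itemize}

\begin{lemma}\label{lem:response}
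Fix $t\in(0,1]$. Uniformly over deterministic $\lambda$ with $\|\lambda\|_N\le1$,
\[
\E\max_\B|H+tH_\lambda^s|\le\cE+t\,\gNN\,\cE\,\ip\lambda\eps+Ct^{17/16}+o(1).
\]
The same holds with $H_\lambda$ in place of $H^s_\lambda$ and $1$ in place of $\gNN$.
\end{lemma}
\begin{proof}
Let $P$ be the projector on the spurious coordinates. The second statement is the case $P=I$, $\alpha=1$ of the argument below.

\emph{Gaussian replacement.} The set $I=\{i:|\eps_i|+|\lambda_i|>A^{1/6}\}$ has $o(N)$ elements. At a cost $o(1)$, we may assume that $\eps$ vanishes on $I$ and that $\|\eps\|_N=1$. Put $\varrho=\ip\lambda\eps\in[-1,1]$. Condition on the samples in $I$, and apply Lemma \ref{lem:univ} to the others. Since $\E\varphi_w(z_i)\varphi_{w'}(z_i^s)=\xi(w^\top Pw')$, Gaussian regression shows that $(H,H_\lambda^s)$ is replaced by $(\sH,\ \varrho\,\sH(P\,\cdot)+Y)$. Here $Y$ is $C$-regular and independent of $\sH$, and it includes the contribution of $I$. With $\Delta(w)=\sH(Pw)-\sH(\alpha w)$, the process to be bounded is
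\begin{equation}\label{eq:split}
\big[\sH(w)+t\varrho\,\sH(\alpha w)\big]+t\big[\varrho\,\Delta(w)+Y(w)\big].
\end{equation}
The first bracket is a Gaussian field with mixture $\sum_l\mu_l^2(1+t\varrho\alpha^l)^2q^l$. Test \eqref{eq:parisis} with $\chi_*$. By Lemma \ref{lem:parisi}, the maximum of its absolute value is at most
\[
\cE+t\varrho\,\alpha^2\int_0^1\xi''(\alpha q)\chi_*(q)\,dq+Ct^2+o(1)=\cE+t\varrho\,\gNN\,\cE+Ct^2+o(1).
\]
By Lemma \ref{lem:chain}, w.h.p.\ $[\sH],[Y]\le C$, and the absolute value of \eqref{eq:split} is maximized in
\[
S=\{w\in\B:|\sH(w)|\ge\cE-Ct\}.
\]
All the maxima are bounded in $L^2$. It therefore suffices to show that w.h.p.\ $|Y|,|\Delta|\le Ct^{1/16}$ on $S$.

\emph{The set $S$ has small entropy.} Let $\omega\sim\mathcal N(0,I/d)$ be independent. By Lemma \ref{lem:parisi} and \eqref{eq:field},
\[
\cE-Ct+\sqrt t\,\E_\omega\max_S\omega^\top w\le\E_\omega\max_\B\big(|\sH(w)|+\sqrt t\,\omega^\top w\big)\le\cE+Ct+o(1).
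\]
By Sudakov's inequality, w.h.p.\ $S$ has a $t^{1/4}$-net $S'$ with $\log|S'|\le C\sqrt t\,d$. The net depends only on $\sH$. Passing from $S$ to $S'$ changes $Y$ and $\Delta$ by at most $Ct^{1/16}$. As $Y$ is independent of $\sH$, a union bound gives $\max_{S'}|Y|\le Ct^{1/4}$ w.h.p.

\emph{The term $\Delta$.} The field $\sH$ is rotation invariant. So the law of $\max_S|\Delta|$ is unchanged if we conjugate $P$ by an independent uniform rotation. The vector $Pw$ is a $2$-Lipschitz function of this rotation. Given $\sH$ with $[\sH]\le C$, concentration on $SO(d)$ yields
\[
\PP_P\big(|\sH(Pw)-\E_P\sH(Pw)|>Cu^{1/4}+o(1)\big)\le4e^{-cdu^2}.
\]
Taking $u$ to be a large multiple of $t^{1/4}$ allows a union bound over $S'$, with error $Ct^{1/16}$.

It remains to bound the Gaussian process $\E_P\sH(Pw)-\sH(\alpha w)$. With $P'$ an independent copy of $P$, its variance is
\[
\tfrac1d\big[\E\xi(w^\top PP'w)-2\,\E\xi(\alpha w^\top Pw)+\xi(\alpha^2\|w\|^2)\big].
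\]
This is $o(1/d)$ uniformly on $\B$, since $w^\top Pw=\alpha\|w\|^2+o(1)$ and $w^\top PP'w=\alpha^2\|w\|^2+o(1)$. The process is also $C$-regular. Using nets of arbitrarily small fixed mesh, its maximum is $o(1)$.
\end{proof}

\begin{lemma}\label{lem:flat}
Fix $\eta\in(0,1)$. W.h.p., every family with $\|\nu\|\le1$, $\Sigma_\nu\preceq(\eta/A^2)I$ and $\int H\,d\nu\ge\cE-\eta$ satisfies
\[
\|h_\nu(Z)-\cE\eps\|_N+\|h_\nu(Z^s)-\gNN\,\cE\eps\|_N+\big(\E_zh_\nu(z)^2\big)^{1/2}\le C\eta^{1/64}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, the first two conditions make $h_\nu$ $C\sqrt\eta$-Lipschitz. As $h_\nu$ is centered, the Poincar\'e inequality bounds the third term. Put $t=\eta^{1/4}$ and fix $\lambda$ with $\|\lambda\|_N=1$. Consider the supremum of
\[
\ip\eps{h_\nu(Z)}+t\ip\lambda{h_\nu(Z^s)}=\int(H+tH^s_\lambda)\,d\nu
\]
over the families that satisfy the first two conditions. Its mean is bounded by Lemma \ref{lem:response}, and it is $C\sqrt{\eta/N}$-Lipschitz in the Gaussian inputs. So it exceeds its mean by $C\sqrt\eta$ with probability at most $e^{-2N}$.

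Take a union bound over a $\frac12$-net of $\{\|\lambda\|_N=1\}$ with at most $5^N$ points. W.h.p., for all $\lambda$ in the net and all $\nu$ as in the statement,
\[
t\,\ip\lambda{h_\nu(Z^s)-\gNN\,\cE\eps}\le Ct^{17/16}+C\sqrt\eta .
\]
This bounds the second term by $C(t^{1/16}+\sqrt\eta/t)\le C\eta^{1/64}$. The first term is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:orth}
If $M=o(d)$, there are orthonormal vectors $w_1,\dots,w_{2M}$ with $\min_j(-1)^jH(w_j)\ge\cE-o(1)$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1/2)$ and put $s=\delta/3$. Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d.\ $\mathcal N(0,I/d)$ and independent of $Z$.

\emph{Overlapping points lose energy.} For fixed $m$ and $q\in(0,1]$, let $\Omega_q$ be the maximum of $\frac1m\sum_{a\le m}(H(w_a)+s\,\omega_a^\top w_a)$ over unit vectors whose pairwise inner products all equal $q$. We claim that
\begin{equation}\label{eq:omega}
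\Omega_q\le\cE(\xi,s)-D_s(q)+Cm^{-1/8}+o(1).
\end{equation}
By concentration and Lemma \ref{lem:univ}, it suffices to bound the mean with $\sH$ in place of $H$. Write $w_a=u+v_a$, where $u,v_1,\dots,v_m$ are orthogonal and $\|u\|^2=q$. The average becomes
\[
\sH(u)+\frac sm\sum_a\omega_a^\top u+\frac1m\sum_a\big[\sH(u+v_a)-\sH(u)+s\,\omega_a^\top v_a\big].
\]
The first two terms have expected maxima at most $\cE(\xi(q\,\cdot),0)+o(1)$ and $m^{-1/2}$. Let $\Phi(u)$ be the maximum of the third over the $v_a$.

For fixed $u$, the process $v\mapsto\sH(u+v)-\sH(u)$ on $u^\perp$ has covariance $(\xi(q+v^\top v')-\xi(q))/d$. In the variable $v/\sqrt{1-q}$, it is the sum of a linear field and an independent field with mixture $\xi_q$. The linear field contributes at most $Cm^{-1/2}$, because the average of the $v_a$ has norm at most $m^{-1/2}$. Hence
\[
\E\Phi(u)\le\cE(\xi_q,s\sqrt{1-q})+Cm^{-1/2}+o(1).
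\]
By orthogonality, the $m$ brackets are independent, so their average has variance at most $C/(md)$. Rotating the vectors $u,v_1,\dots,v_m$ together shows that $\Phi$ is H\"older in $u/\sqrt q$, with a constant of bounded mean. Lemmas \ref{lem:rep} and \ref{lem:gap} now give \eqref{eq:omega}.

\emph{No small subspace overlaps with all near-ground states.} Call $V$ \emph{blocking} if $\dim V\le2M$ and $\|P_Vw\|>\delta$ for every $w\in\Sp$ with $H(w)\ge\cE-\delta$. Suppose that a blocking $V=V(Z)$ exists with probability bounded away from zero along a subsequence. We work on this event, discarding events of vanishing probability.

The maximum of $H(w)+s\,\omega^\top w$ over $\Sp$ is $\cE(\xi,s)+o(1)$, so the maximizer has $H(w)\ge\cE-\delta$. It therefore lies in a cap $\{w:u^\top w\ge\delta/2\}$, with $u$ in a $\frac12$-net of the unit sphere of $V$. The net has $e^{o(d)}$ points. Given $Z$, the maximum over each cap has sub-Gaussian fluctuations of order $d^{-1/2}$. Thus there is a single cap, depending only on $Z$, on which the maximum has conditional mean at least $\cE(\xi,s)-o(1)$. For any fixed $n$, this cap contains points $w_1,\dots,w_n$ with
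\[
H(w_a)+s\,\omega_a^\top w_a\ge\cE(\xi,s)-o(1)\qquad\text{for all }a\le n .
\]
Round the inner products $w_a^\top w_b$ to a grid of mesh $\rho$ in $[-1,1]$. If $n=n(m,\rho)$ is large, Ramsey's theorem gives $m$ of the points whose pairwise inner products are rounded to the same $q$. Their average has norm at least $\delta/2$. Hence $q\ge\delta^2/8$, provided that $1/m,\rho\le\delta^2/16$.

Comparing the square roots of the Gram matrices, we can move each point by at most $\sqrt{m\rho}$ and make all these inner products equal to $q$. So, for one of finitely many choices of $q$ and of the $m$ indices,
\[
\Omega_q\ge\cE(\xi,s)-C(m\rho)^{1/8}-o(1).
\]
Since $D_s$ has a positive minimum on $[\delta^2/8,1]$, this contradicts \eqref{eq:omega} if we take $m$ large and then $\rho$ small.

\emph{Conclusion.} W.h.p.\ there is no blocking subspace for $H$, and likewise for $-H=H_{-\eps}$. Given $w_1,\dots,w_{j-1}$ with span $V$, choose $w\in\Sp$ with $(-1)^jH(w)\ge\cE-\delta$ and $\|P_Vw\|\le\delta$. Set $w_j=P_V^\perp w/\|P_V^\perp w\|$. Then $(-1)^jH(w_j)\ge\cE-C\delta^{1/4}$, and $\delta$ is arbitrary.
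\end{proof}

\begin{lemma}\label{lem:band}
Fix $s\in(0,1]$ and let $M=o(d)$. Uniformly over all subspaces $V$ of dimension at most $M$,
\[
\Gamma_V:=\E\Big[\max_{w\in\B}\big(|H(w)-H(P_Vw)|+s\|P_Vw\|\big)\ \Big|\ ZP_V\Big]\le\cE+Cs^2+o(1).
\]
\end{lemma}
\begin{proof}
Let $\tilde Z$ be an independent copy of $Z$, with expectation $\tilde\E$. Let $\tilde H$ be the energy on the unit ball of $\R^{2d}$ built from the inputs $(z_i,\tilde z_i)$, still normalized by $\sqrt{Nd}$. Put
\[
\Phi(u)=s\|u\|+\max_{v\in\B}\big|\tilde H\big(u,\sqrt{1-\|u\|^2}\,v\big)-\tilde H(u,0)\big| .
\]
We compute $\Gamma_V$ using the inputs $P_Vz_i+P_V^\perp\tilde z_i$. This gives $\Gamma_V\le\tilde\E\max_{u\in V\cap\B}\Phi(u)$.

The function $\Phi$ is $\frac18$-H\"older with constant $C(1+[\tilde H])$, and it is $C/\sqrt d$-Lipschitz in $(Z,\tilde Z)$. The set $V\cap\B$ has a net of mesh $o(1)$ and size $e^{o(d)}$. Hence, uniformly in $V$,
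\[
\Gamma_V\le U+o(1),\qquad U:=\max_{u\in\B}\tilde\E\Phi(u).
\]
The variable $U$ concentrates, so it suffices to bound its mean.

Fix $m$, and let $\Phi_1,\dots,\Phi_m$ be built from independent copies of $\tilde Z$. By Jensen's inequality, $\E U\le\E\max_u\frac1m\sum_a\Phi_a(u)$. This is a maximum over $u$, over $m$ points $v_a$ and over $m$ signs. Lemma \ref{lem:univ} replaces the energy by $\sH$ on the unit ball of $\R^{(m+1)d}$, with the $v_a$ in separate blocks of coordinates.

For fixed $u$, the increments of $\sH$ in different blocks are uncorrelated. So the Gaussian versions of the $\Phi_a(u)$ are independent, and Lemma \ref{lem:rep} applies to their average. Each has mean at most $\cE(\xi,s)+o(1)$. This follows from $\E|\sH(u)|=o(1)$ and from Lemma \ref{lem:parisi} in dimension $d+1$, with $e$ in the direction of $u$. Thus $\E U\le\cE(\xi,s)+Cm^{-1/8}+o(1)$. Let $m\to\infty$ and use \eqref{eq:field}.
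\end{proof}

\section{Proofs for fully trained networks}\label{app:nn}

From now on, the noise is random. Given a deterministic sequence $\eta_d\to0$, let
\[
\cT=\big\{\nu\text{ spherical}:\ \|\nu\|\le1,\ \ \|f_\nu(Z)-\cE\eps\|_N\le\eta_d\big\}.
\]
The section is organized as follows.
\begin{itemize}
\item Lemma \ref{lem:affine} shows that $\cT$ consists of the networks that fit the noise with nearly the least possible norm.
\item Lemmas \ref{lem:loo} and \ref{lem:isflat} show that these networks vanish on test data and are close to flat.
\item Proposition \ref{prop} gives their outputs on $Z^s$, from which we deduce Theorem \ref{thm:main} and Corollary \ref{cor}.
\end{itemize}

\begin{lemma}\label{lem:affine}
\begin{enumerate}
\item Uniformly over spherical $\nu$ with $\|\nu\|$ and $\|f_\nu(Z)\|_N$ bounded by a given constant,
\[
\|\beta_\nu\|=o(A),\qquad \ip\eps{f_\nu(Z)}=\int H\,d\nu+o(1)\le\cE\|\nu\|+o(1).
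\]
\item If $A^2=o(M)$ and $M=o(d)$, there is a spherical $\nu^\circ$ with $2M$ neurons, $\|\nu^\circ\|=1$ and $\|f_{\nu^\circ}(Z)-\cE\eps\|_N=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
W.h.p., $\hat\Sigma=\frac1N\sum_i\bar z_i\bar z_i^\top$ has spectrum in $[\frac12,2]$. We have
\[
\hat\Sigma\beta_\nu=\frac1N\sum_if_\nu(z_i)\bar z_i-A\int\frac1N\sum_i\tilde\sigma(w^\top z_i)\bar z_i\ d\nu .
\]
The first term has norm at most $2\|f_\nu(Z)\|_N$. For unit $w$ and $u$, the variables $\tilde\sigma(w^\top z_i)\,u^\top\bar z_i$ are centered and sub-exponential. Their average is w.h.p.\ $C$-Lipschitz in $(w,u)$. Since $d=o(N)$, Bernstein's inequality on a net shows that the integrand is uniformly $o(1)$. So $\|\beta_\nu\|=o(A)$. The rest of the first claim follows from $\|\frac1N\sum_i\eps_i\bar z_i\|=\mathcal O(1/A)$ and \eqref{eq:gs}.

For the second claim, give the weights $(-1)^j/(2M)$ to the vectors of Lemma \ref{lem:orth}. Then $\Sigma_{\nu^\circ}\preceq I/(2M)$, so Lemma \ref{lem:flat} applies for every fixed $\eta$. The weights sum to zero, so $\|\beta_{\nu^\circ}\|\le CA/\sqrt M=o(1)$.
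\end{proof}

\begin{lemma}\label{lem:loo}
Let $\Psi(\nu)=\E_z\min(|f_\nu(z)|,1)$. Then $\sup_\cT\Psi=o(1)$.
\end{lemma}
\begin{proof}
Draw one more sample $(z_{N+1},\eps_{N+1})$. Lemma \ref{lem:affine} also holds for $N+1$ samples with the same $A$, as the normalization changes by a factor $1+o(1)$. Enlarging $\eta_d$, we may assume that $\cT$ is w.h.p.\ non-empty for both sample sizes. For $n\in\{N,N+1\}$ and $t\in(0,1]$, consider
\[
J_n(\nu)=\sum_{i\le n}\big(f_\nu(z_i)-2\cE\eps_i\big)^2-tN\Psi(\nu)
\]
over spherical $\nu$ with $\|\nu\|\le1$. Let $\nu_n$ be the first element of a fixed countable dense list that is within $1/N$ of the infimum. It is a symmetric function of the $n$ samples. Comparison with $\nu=0$ shows that its empirical norm is bounded.

For any $\nu$ with $\|\nu\|\le1$ and bounded empirical norm, Lemma \ref{lem:affine} gives
\[
\|f_\nu(Z)-2\cE\eps\|_N^2\ge\|f_\nu(Z)-\cE\eps\|_N^2+\cE^2-o(1).
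\]
On $\cT$, the left side equals $\cE^2+o(1)$. Comparing $\nu_N$ with the elements of $\cT$, we get
\[
\|f_{\nu_N}(Z)-\cE\eps\|_N^2+t\Big(\sup_\cT\Psi-\Psi(\nu_N)\Big)\le o(1),
\]
with an error that does not depend on $t$. The same holds for $\nu_{N+1}$. Let $t\to0$ slowly enough. Then $\sup_\cT\Psi\le\Psi(\nu_N)+o(1)$. Moreover, by exchangeability,
\[
f_{\nu_{N+1}}(z_{N+1})=\cE\eps_{N+1}+o(1).
\]

Put $X=f_{\nu_N}(z_{N+1})$. Add the inequalities $J_N(\nu_N)\le J_N(\nu_{N+1})+1/N$ and $J_{N+1}(\nu_{N+1})\le J_{N+1}(\nu_N)+1/N$. Only the loss on the last sample remains, and we obtain
\[
|X-2\cE\eps_{N+1}|\ge|f_{\nu_{N+1}}(z_{N+1})-2\cE\eps_{N+1}|-o(1)=\cE|\eps_{N+1}|-o(1).
\]
The variable $X$ is independent of $\eps_{N+1}$, and it is tight by \eqref{eq:ulln} and \eqref{eq:rad}. Any subsequential limit $(X_\infty,\eps_\infty)$ thus has independent coordinates, with $|X_\infty-2\cE\eps_\infty|\ge\cE|\eps_\infty|$ almost surely.

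Let $x$ be in the support of $X_\infty$. As the noise has support $\R$, the pair $(x,x/(2\cE))$ is in the joint support. The inequality then forces $x=0$. So $X=o(1)$, that is, $\E\Psi(\nu_N)\to0$.
\end{proof}

\begin{lemma}\label{lem:isflat}
Fix $\delta>0$. W.h.p., for every $\nu\in\cT$ there is a subspace $V$ such that
\[
\int\|P_Vw\|\,d|\nu|\le\delta,\qquad P_V^\perp\Sigma_\nu P_V^\perp\preceq(\delta/A^2)I .
\]
\end{lemma}
\begin{proof}
\emph{Choice of the subspace.} We use an increment argument, as in proofs of regularity lemmas \cite{FK}. Fix a large integer $R$. The constants below do not depend on $R$. For $1\le j\le R+1$, put $M_j=R^j\lceil A^2\rceil=o(d)$. Let $\mathcal V_j$ consist of the sums of $j$ subspaces, taken from the sets of Lemma \ref{lem:net} for $M_1,\dots,M_j$. These are deterministic collections of subspaces of dimension at most $2M_j$, and
\[
\log|\mathcal V_j|\le CM_jd=\mathcal O(N).
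\]
For $\|\nu\|\le1$, there are nested subspaces $V_j\in\mathcal V_j$ with
\begin{equation}\label{eq:Vj}
P_{V_j}^\perp\Sigma_\nu P_{V_j}^\perp\preceq(4/M_j)I .
\end{equation}
The numbers $\int\|P_{V_j}w\|^2d|\nu|$ increase with $j$ and lie in $[0,1]$. So, for some $j\le R$,
\begin{equation}\label{eq:mid}
\int\|(P_{V_{j+1}}-P_{V_j})w\|^2\,d|\nu|\le1/R .
\end{equation}
We take $V=V_j$. All the high-probability events below hold simultaneously for all $j\le R$ and $V\in\mathcal V_j$.

\emph{The conditional mean is small on most samples.} Let $\nu\in\cT$, and write $f=f_\nu$ and $f^V=\E[f\mid P_Vz]$. By \eqref{eq:lip}, \eqref{eq:Vj} and the Poincar\'e inequality, the conditional variance of $f$ is at most $C/R$. With $\rho=C'/\sqrt R$, Chebyshev's inequality gives $\PP_z(|f^V|>\rho)\le2\,\PP_z(|f|>\rho/2)$. By Lemma \ref{lem:loo}, there is a deterministic $p_d\to0$ that w.h.p.\ bounds the right side for all $\nu\in\cT$.

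For fixed $V$, consider the deterministic class
\[
\mathcal F_V=\big\{f_\nu^V:\ \|\nu\|\le1,\ \PP_z(|f_\nu^V|>\rho)\le p_d\big\}.
\]
By \eqref{eq:phi1} and Lemma \ref{lem:chain} applied in $V$, we have $\Rad(\mathcal F_V)\le C\sqrt{(1+\dim V)/d}=o(1)$. Let $\psi(t)=\min\{1,(|t|/\rho-1)_+\}$ and $Y_V=\sup_{F\in\mathcal F_V}\sum_i\psi(F(z_i))$. By \eqref{eq:ulln}, $\E Y_V=o(N)$ uniformly in $V$.

A supremum of sums of $[0,1]$-valued terms is self-bounding. Hence $\log\E e^{tY_V}\le(e^t-1)\E Y_V$ for $t\ge0$, see \cite[Theorem 6.12]{BLM}. For each fixed $u>0$, this gives
\[
\PP(Y_V>uN)\le\Big(\frac{e\,\E Y_V}{uN}\Big)^{uN},
\]
which decays faster than any exponential in $N$. A union bound over $\mathcal V_j$ gives $\max_VY_V=o(N)$. Thus $|f^V(z_i)|\le2\rho$ for all but $o(N)$ indices, uniformly over $\cT$.

\emph{The conditional mean does not fit the noise.} To control the exceptional indices, we show that $\|(f-f^V)(Z)\|_N\le C$. Fix $V\in\mathcal V_j$ and $\lambda$ with $\|\lambda\|_N=1$. Consider the supremum of $\ip\lambda{(f_\nu-f_\nu^V)(Z)}$ over spherical $\nu$ with $\|\nu\|\le1$ and \eqref{eq:Vj}. It is $C/\sqrt{M_jd}$-Lipschitz in $ZP_V^\perp$. By symmetrization and contraction, its conditional mean given $ZP_V$ is at most
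\[
\frac C{\sqrt{Nd}}\Big(\sum_i\lambda_i^2\big(\|P_Vz_i\|^2+d\big)\Big)^{1/2}.
\]
W.h.p.\ $\|z_i\|^2\le2d$ for all $i$, and then this is at most $C$. Since $N\le M_jd$, a union bound over $\mathcal V_j$ and a $\frac12$-net of vectors $\lambda$ proves the claimed bound.

Consequently $\|f^V(Z)\|_N\le C$, and \eqref{eq:ui} yields $|\ip\eps{f^V(Z)}|\le2\rho+o(1)$. On the other hand, $\ip\eps{f(Z)}=\cE+o(1)$. The affine part of $f-f^V$ has coefficients of norm $o(A)$, so it contributes $o(1)$ as in Lemma \ref{lem:affine}. We conclude that, w.h.p.,
\begin{equation}\label{eq:lower}
\int\big(H(w)-H(P_Vw)\big)\,d\nu\ge\cE-C/\sqrt R .
\end{equation}

\emph{The neurons avoid $V$.} Let $\nu'$ be obtained by moving each $w$ to $w-(P_{V_{j+1}}-P_V)w$. This leaves $P_Vw$ unchanged, and
\begin{equation}\label{eq:flatter}
\|\nu'\|\le1,\qquad P_V^\perp\Sigma_{\nu'}P_V^\perp\preceq(4/M_{j+1})I .
\end{equation}
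By \eqref{eq:mid} and Jensen's inequality, the left side of \eqref{eq:lower} changes by at most $[H]R^{-1/8}$.

Put $s=R^{-1/16}$. For fixed $V$, let $\Xi_V$ be the supremum of
\[
\int\big(H(w)-H(P_Vw)\big)\,d\nu'+s\int\|P_Vw\|\,d|\nu'|
\]
over all families that satisfy \eqref{eq:flatter}. Its conditional mean given $ZP_V$ and $\eps$ is at most $\Gamma_V$. It is $C/\sqrt{M_{j+1}d}$-Lipschitz in $ZP_V^\perp$. Since $M_{j+1}=RM_j$, a union bound over $\mathcal V_j$ and Lemma \ref{lem:band} give, w.h.p.,
\[
\Xi_V\le\Gamma_V+C/\sqrt R\le\cE+Cs^2+C/\sqrt R .
\]
Comparing with \eqref{eq:lower}, we get $\int\|P_Vw\|\,d|\nu|\le CR^{-1/16}$. In view of \eqref{eq:Vj}, it remains to take $R$ large.
\end{proof}

\begin{proposition}\label{prop}
Uniformly over $\nu\in\cT$,
\[
\frac1N\sum_i\big|f_\nu(z_i^s)-\gNN\,\cE\,\eps_i\big|=o(1),\qquad \E_z|f_\nu(z)|=o(1).
\]
\end{proposition}
\begin{proof}
Fix a small $\delta>0$ and take $V$ from Lemma \ref{lem:isflat}. Let $\nu^\perp$ be obtained by moving each $w$ to $P_V^\perp w$. By Lemma \ref{lem:affine}, $\int H\,d\nu=\cE+o(1)$, so w.h.p.\ $\int H\,d\nu^\perp\ge\cE-C\delta^{1/4}$. Thus Lemma \ref{lem:flat} applies to $\nu^\perp$ with $\eta=C\delta^{1/4}$.

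The difference $F=f_\nu-h_{\nu^\perp}$ belongs to the deterministic class of functions
\[
A\sum_jb_j(\varphi_{w_j}-\varphi_{w_j'})+\beta^\top\bar z,\qquad \sum_j|b_j|\le1,\quad \sum_j|b_j|\,\|w_j-w_j'\|\le\delta,\quad \|\beta\|\le\delta A .
\]
By Lemma \ref{lem:chain} and Jensen's inequality, this class has Rademacher complexity at most $C\delta^{1/4}$. Apply \eqref{eq:ulln} and Markov's inequality to $Z$ and to $Z^s$. With probability $1-C\delta^{1/8}$, the three numbers
\[
\frac1N\sum_i|F(z_i)|,\qquad \E_z|F(z)|,\qquad \frac1N\sum_i|F(z_i^s)|
\]
differ by at most $\delta^{1/8}$, for all $F$ in the class. For our $F$, the first is at most $C\delta^{1/256}+\eta_d$, by Lemma \ref{lem:flat} and the definition of $\cT$. So $F$ is also small on $Z^s$ and on test data, where $h_{\nu^\perp}$ is described by Lemma \ref{lem:flat}. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
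Let $f_0=f_{\nu_0}$ be as in Assumption \ref{ass:data}, so that $\|\nu_0\|=o(1)$. We may assume that it has $o(A^2)$ neurons. Indeed, by Maurey's argument, sampling $\lceil A^2\|\nu_0\|\rceil$ neurons in proportion to their weights preserves the norm and gives a mean squared error at most $C\|\nu_0\|$. The function $f^*-f_0$ is $o(1)$ in mean square on $Z$, on $Z^s$ and on test data.

Define the objective for pure noise,
\[
\mathcal L_0(\nu)=\tfrac12\|f_\nu(Z)-\tau\eps\|_N^2+\kappa\|\nu\| .
\]
Choose $M$ with $A^2=o(M)$ and $M=o(\min\{k,d\})$, and take $\nu^\circ$ from Lemma \ref{lem:affine}. The network $f_0+(\vartheta/\cE)f_{\nu^\circ}$ has width at most $k$. Since $\kappa\vartheta/\cE=(\tau-\vartheta)\vartheta$, its objective is $(\tau^2-\vartheta^2)/2+o(1)$. Write $\hat f-f_0=f_\nu$ by concatenating the two lists of neurons, and put $v=f_\nu(Z)$. Then
\[
\mathcal L_0(\nu)\le\mathcal L(\hat f)+o(1)\le\tfrac12(\tau^2-\vartheta^2)+o(1).
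\]
In particular, $\|\nu\|$ and $\|v\|_N$ are bounded. Expanding the square, the last inequality becomes
\begin{equation}\label{eq:slack}
\tfrac12\|v-\vartheta\eps\|_N^2+\big[\kappa\|\nu\|-(\tau-\vartheta)\ip\eps v\big]\le o(1).
\end{equation}
We have $0\le(\tau-\vartheta)\cE\le\kappa$, so the bracket is at least $-o(1)$ by Lemma \ref{lem:affine}. Both terms of \eqref{eq:slack} are therefore $o(1)$, which gives
\[
\|v-\vartheta\eps\|_N=o(1),\qquad \|\nu\|=\vartheta/\cE+o(1).
\]
This proves the first part of \eqref{eq:aux}.

If $\vartheta>0$, then w.h.p.\ $\nu/\|\nu\|\in\cT$ for a suitable sequence $\eta_d\to0$. Proposition \ref{prop} gives \eqref{eq:main} and the second part of \eqref{eq:aux}. If $\vartheta=0$, then $\|\nu\|$ and $\|v\|_N$ are $o(1)$, and both claims follow from \eqref{eq:ulln} and \eqref{eq:rad}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By exchangeability, \eqref{eq:main} and the first part of \eqref{eq:aux} hold in probability for the single index $i=1$. The points $z_1$ and $z_1^s$ are standard Gaussian and independent of $\hat f_{-1}$. The second part of \eqref{eq:aux} gives $\hat f_{-1}(z_1)=f^*(x_1)+o(1)$ and $\hat f_{-1}(z_1^s)=f^*(x_1')+o(1)$. This proves \eqref{eq:stab}.

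The variables $\lambda_i=g_i-\E g_i$ are independent of $Z^s$, and their squares are uniformly integrable. Given $\delta>0$, write $\lambda_i=\lambda_i'+\lambda_i''$, where both parts are centered functions of $\lambda_i$, the first is bounded uniformly in $d$, and $\E\lambda_i''^2\le\delta^2$. By \eqref{eq:main} and Chebyshev's inequality,
\[
\ip{\lambda'}{\hat f(Z^s)}=\gNN\,\vartheta\,\E[\lambda_1'\eps_1]+o(1),\qquad \big|\E[\lambda_1'\eps_1]-\tau\big|\le\delta .
\]
As in \eqref{eq:rad}, the supremum of $|\ip{\lambda''}{f_\nu(Z^s)}|$ over $\|\nu\|\le1$ has mean at most $C\delta$. The family that represents $\hat f$ has bounded norm. Letting $\delta\to0$ proves \eqref{eq:cov}.
\end{proof}

\section{The value of the RF alignment}\label{app:rf}

For random features, \cite[Theorem 1]{BM} gives concentration and a lower bound. We record why the limit is $\xi(\alpha)/\xi(1)$ when, in addition, $d=o(N)$ and $x$ and $y$ are uniform on their spheres. This is used only to interpret Theorem \ref{thm:order}.

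Let $W=[W_x,W_y]\in\R^{k\times d}$ be the random weights, let $\Phi=\sigma(Z_{-1}W^\top)$ be the feature matrix without the first sample, and let $Q$ be the projector orthogonal to its rows. By \cite[Lemmas D.3, D.4 and D.6]{BM}, the alignment equals
\[
\frac{k\,\xi(\alpha)+\mu_1^2\|QW_yy_1\|^2+o(k)}{k\,\xi(1)+\mu_1^2\|QWz_1\|^2+o(k)} .
\]
Both middle terms have conditional mean at most $\|\mu_1QW\|_F^2$. The matrix $\Phi^\top Z_{-1}/(N-1)$ is annihilated by $Q$, and its fluctuations have Frobenius norm $\mathcal O(\sqrt{kd/N})=o(\sqrt k)$. By symmetry, the $j$-th row of its mean is the $j$-th row of $W$ with each of the two blocks multiplied by a scalar. These scalars tend to $\mu_1$, because projections of $x$ and $y$ are asymptotically Gaussian. Hence $\|\mu_1QW\|_F^2=o(k)$, and the ratio tends to $\xi(\alpha)/\xi(1)$.

\end{document}
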